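\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\Draw}{\texttt{Draw}}
\newcommand{\Update}{\texttt{Update}}
\newcommand{\Test}{\textsc{Test}}
\newcommand{\Visit}{\textsc{Visit}}
\newcommand{\Tree}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Exact Online Proportional Sampling without Smoothness,\\
with Applications to Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online sampling from the density proportional to $\zeta(H_t)$, where $H_t$ is a growing sum of piecewise-polynomial rewards with axis-parallel discontinuities in a fixed dimension $d$. For $\zeta(z)=z$, Mirfakhar, Balcan and Beyhaghi draw a sample in time $O(t^{(d+1)/2})$ against a smoothed adversary and $O(\log^{d+1}t)$ under random order. We give exact samplers that make no assumption on the adversary. A round takes constant amortized expected time for $\zeta(z)=z$, and polylogarithmic time for every fixed polynomial $\zeta$ that is positive on $(0,\infty)$. For exponential weights, $\zeta(z)=e^{\eta z}$, we process $T$ rounds in total time $\tO(T+(\eta T)^{(d+1)/2})$. The best previous bound we know is $\tO(T^{(d+1)/2})$, for piecewise-constant rewards only. As a consequence, regret $\tO(\sqrt T)$ against a smoothed adversary is attainable in amortized time $\tO(1+T^{(d-3)/4})$ per round, which is polylogarithmic up to dimension three. For $d\ge4$, a sampler with a smaller exponent would beat exhaustive search for $(d+1)$-cliques by a polynomial factor, even if it worked only for uniformly random discontinuities.
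\end{abstract}

\section{Introduction}

In pricing, contract design and parameter tuning, a learner picks a point of a continuous domain and receives a reward that jumps when a threshold is crossed. Standard algorithms for these problems play a random point whose density is proportional to a function $\zeta$ of the cumulative reward $H_t$ \cite{BDV,CK}. After $t$ rounds in $d$ dimensions, $H_t$ can have $\Theta(t^d)$ regions, so drawing this point is the computational bottleneck.

Mirfakhar, Balcan and Beyhaghi \cite{MBB} isolated this task as \emph{online proportional sampling}. Their main theorem \cite[Theorem~4.1]{MBB} treats $\zeta(z)=z$ with axis-parallel discontinuities. A draw takes time $O(d\,t^{(d+1)/2})$ if the discontinuities have bounded densities, and $O(d\log^{d+1}t)$ if they also arrive in random order. For exponential weights under full information, they require piecewise-constant rewards and allow new discontinuities along only one axis.

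We remove the assumptions on the adversary, lower the running times, and enlarge the classes of rewards and of functions $\zeta$. Table~\ref{tab} compares the bounds. Our contributions are the following.
\begin{itemize}
\item \textbf{Polynomial weights against any adversary.} A round takes constant time for $\zeta(z)=z$, and polylogarithmic time for any fixed polynomial that is positive on $(0,\infty)$. Samples are exact, and rewards need not be log-concave. (Theorem~\ref{thm:main}(a,b))
\item \textbf{Exponential weights at a cost governed by $\eta T$.} For piecewise-polynomial rewards of any fixed degree, with arbitrary discontinuities along all axes, $T$ rounds take time $\tO(T+(\eta T)^{(d+1)/2})$. This is our main technical result. (Theorem~\ref{thm:main}(c))
\item \textbf{Faster online learning, and a matching reduction.} We obtain regret $\tO(\sqrt T)$ in near-linear total time for $d\le3$. For larger $d$, a reduction from clique detection matches the exponent of our sampler. (Theorems~\ref{thm:learn} and~\ref{thm:clique})
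\end{itemize}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
$\zeta(z)$ & Earlier work & This paper, any adversary\\ \hline
$z$ & $O(T^{(d+1)/2})$, smoothed \cite{MBB} & $O(1)$\\
 & $O(\log^{d+1}T)$, random order \cite{MBB} & \\ \hline
positive polynomial & no bound stated in \cite{MBB} & $\log^{O(1)}T$\\ \hline
$\exp(z/\sqrt T)$ & $\tO(T^{(d-1)/2})$ \cite{AHRS,LR} & $\tO(1+T^{(d-3)/4})$\\
 & piecewise-constant rewards & piecewise-polynomial rewards
\end{tabular}
\caption{Amortized expected time per round. The dimension, the degrees, the smoothness parameter and the number of hyperplanes per round are fixed.}
\label{tab}
\end{table}

\subsection{Overview of Results and Techniques}

\paragraph{Envelopes.} The structures of \cite{AHRS,CK,MBB} sample by computing the exact weights of regions. We maintain only a function that bounds $\zeta(H_t)$ from above, is not much larger, and is easy to sample. Rejection then makes the sample exact, at the cost of evaluating $H_t$ at a few points.

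\paragraph{Bounded Overlap.} The case $\zeta(z)=z$ is elementary: rewards are nonnegative, so the target is a mixture of the individual rewards. For higher powers, we rewrite $H_t$ as a sum of nonnegative terms of which only polylogarithmically many are nonzero at any point. The power of the sum is then comparable to the sum of the powers.

\paragraph{Cells with Nearly Independent Coordinates.} For exponential weights we need $\eta H_t$ up to an additive constant. Put $r\approx\sqrt{\eta T}$. We cut the domain into $O(r^d)$ cells, on each of which $\eta H_t$ is within a constant of a sum of univariate functions. Many corners of reward regions may lie in one cell, since only their total effect on mixed second differences matters. Each univariate function needs $O(r)$ intervals, so the structure has $O(r^{d+1})$ nodes.

\paragraph{Stale Differences and Probes.} A single nonconstant polynomial can change the relative weights of all the cells, so we never propagate a reward through the structure. Each edge stores an old value of the difference of $\eta H_t$ between two points. A deterministic schedule of $\tO(r^2)$ hyperplanes, called probes, meets every edge before its value becomes inaccurate. Each probe costs $\tO(r^{d-1})$, which again gives $\tO(r^{d+1})$.

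\paragraph{Organization.} Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} fixes the model. Section~\ref{sec:framework} states the main theorem. Sections~\ref{sec:poly} and~\ref{sec:exp} describe the samplers, and Section~\ref{sec:learn} turns to online learning. The proofs are in the appendix.

\section{Related Work}\label{sec:related}

Cohen-Addad and Kanade \cite{CK} implement exponential weights for piecewise-constant rewards in one dimension in logarithmic time per round. Balcan, Dick and Vitercik \cite{BDV} prove regret bounds for piecewise-Lipschitz rewards in higher dimensions. Our regret analysis follows these two papers; what is new in Theorem~\ref{thm:learn} is the running time. The full-information algorithm of \cite{MBB} confines the discontinuities on all axes but one to $M$ positions known in advance, and takes time $O(dM^{d-1}\sqrt{\sigma Tk})$ per round against a $\sigma$-smoothed adversary with $k$ hyperplanes per round. That paper also studies bandit feedback, which we do not.

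The strongest earlier bounds we know for exponential weights come from computational geometry. Overmars and Yap \cite{OY} partition space into $O(N^{d/2})$ cells, in each of which every one of $N$ given boxes acts as a slab. Lau and Ritossa \cite[Theorem~1.3]{LR} make this approach fully online, with total time $\tO(N^{(d+1)/2})$ for range updates that distribute over the query operation, as products do over sums. Agarwal, Har-Peled, Raychaudhury and Sintos \cite[Section~7]{AHRS} use the same partition to sample a vertex of an arrangement of boxes with probability exponential in its depth. These methods multiply a box by a constant, and they gain nothing when $\eta$ is small. Our cells are a weighted, approximate form of the Overmars--Yap partition. Additive range updates with sum queries are easier, and take polylogarithmic time on a fixed grid \cite{IKR}.

We use several standard tools: dynamic range trees \cite{WL}, dynamic discrete sampling \cite{MVN}, the logarithmic method \cite{BS}, and the correction of overlaps by rejection \cite{KLM}. Rejection from an outdated approximation of a slowly changing Gibbs distribution has been used for matrix games \cite{BGJST}. Quantiles of dyadic blocks of a stream, from which our probes are made, appear in sliding-window algorithms \cite{AM}.

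The encoding of cliques by boxes is due to Chan \cite{Chan}; see also \cite{BDT}, and \cite{LR} for a dynamic version with one phase per vertex. Our reduction adapts it to random hyperplanes and a small learning rate. Several fine-grained hypotheses were refuted recently \cite{AV}, and we state the reduction without assuming any.

\section{Model: Proportional Sampling against an Unrestricted Adversary}\label{sec:model}

The domain is $X=[0,1)^d$. A \emph{piece} is a function $f=P\cdot\one_B$, where $B=\prod_i[a_i,b_i)\subseteq X$ is a nonempty box and $P$ is a polynomial that is nonnegative on $B$ and has degree at most $n$ in each variable. We take $n\ge1$. In round $t$ the adversary presents a reward $h_t$ as a list of pieces with disjoint boxes, and $H_t=\sum_{s\le t}h_s$. The axis-parallel model of \cite{MBB} is the case where the boxes are the regions cut out by $k$ hyperplanes. It produces at most $(k+1)^dT$ pieces in $T$ rounds.

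Write $H$ for the sum of the pieces received so far. We support two operations.
\begin{itemize}
\item $\Update(f)$ adds the piece $f$ to $H$.
\item $\Draw$ returns a point whose density, conditional on the entire past, is $\zeta(H(x))/\int_X\zeta(H)$. It is called only when the denominator is positive.
\end{itemize}
The adversary may see all past samples and the state of the algorithm. We count unit-cost operations on reals, including rounding, $\exp$, and drawing a uniform number from $[0,1]$. Constants in $O(\cdot)$ may depend on $d$, on $n$, and on $\zeta$ when it is a polynomial. They never depend on $\eta$. The notation $\tO$ also hides polylogarithmic factors.

\section{Our Framework: Exact Sampling from Envelopes}\label{sec:framework}

Suppose that $\zeta(H)\le U\le K\zeta(H)$ almost everywhere. Draw $x$ with density proportional to $U$, accept it with probability $\zeta(H(x))/U(x)$, and repeat until acceptance. The output has exactly the target density, and the expected number of trials is at most $K$. Maintaining such an envelope $U$ gives our main theorem.

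\begin{theorem}[Main Theorem]\label{thm:main}
For every sequence of at most $N$ pieces, $N\ge2$, exact proportional sampling can be implemented within the following bounds. All updates are deterministic.
\begin{enumerate}
\item[(a)] If $\zeta(z)=z$, then $\Update$ takes $O(1)$ amortized time and $\Draw$ takes $O(1)$ expected time. These constants are polynomial in $d$, $n$ and the number of monomials in a piece.
\item[(b)] If $\zeta$ is a polynomial of degree $p\ge1$ that is positive on $(0,\infty)$, then $\Update$ takes $O(\log^{d+2}N)$ amortized time and $\Draw$ takes $O(\log^{p(d+1)+1}N)$ expected time.
\item[(c)] Let $\zeta(z)=e^{\eta z}$ with $0<\eta\le1$, let the pieces take values in $[0,1]$, and let $N$ be given in advance. Then $\Draw$ takes $O(\log^dN)$ expected time, and all updates together take time
\[
O\!\left(N\log^dN+(1+\eta N)^{(d+1)/2}\log^{d+4}N\right).
\]
\end{enumerate}
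\end{theorem}

The next lemma is a routine use of range trees. Part (c) relies on it to evaluate $H$. It also supplies the region-reward query of \cite{MBB} against any adversary, although none of our samplers needs that query.

\begin{lemma}\label{lem:eval}
With $O(\log^dN)$ amortized time per piece, one can evaluate $H$ at any point, and integrate it over any box, in time $O(\log^dN)$.
\end{lemma}

\section{Online Proportional Sampling for Polynomial $\zeta$}\label{sec:poly}

For $\zeta(z)=z$, we choose a piece $f$ with probability proportional to $\int f$ and then draw from $f/\int f$. For higher degrees we first reorganize the pieces so that few of them overlap.

\begin{lemma}[Bounded Overlap]\label{lem:overlap}
In $O(\log^{d+2}N)$ amortized time per update, one can maintain a family $\mathcal G$ of pieces such that $H=\sum_{g\in\mathcal G}g$ and each point lies in the boxes of at most $L=O(\log^{d+1}N)$ of them. These pieces can be listed for a given point in time $O(\log^{d+2}N)$. For any fixed integer $q\ge1$, one can also compute $\sum_g\int g^q$, and choose $g$ with probability proportional to $\int g^q$, in time $O(\log N)$.
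\end{lemma}

At every point we then have $\sum_gg^q\le H^q\le L^{q-1}\sum_gg^q$. This is an envelope for $H^q$, and the envelopes for the lowest and highest terms of $\zeta$ combine into one for $\zeta(H)$. Appendix~\ref{app:poly} gives the details.

\section{Online Proportional Sampling for $\zeta(z)=\exp(\eta z)$}\label{sec:exp}

Pieces now take values in $[0,1]$. We call the processing of the $s$-th piece \emph{step} $s$, and we set
\[
F=\eta H,\qquad r=\max\{1,\sqrt{\eta N}\},\qquad \Lambda=\lceil\log_2N\rceil+1,\qquad \kappa=6n^2 .
\]

\subsection{Variation Measures and Probes}

For a piece $f$ with box $\prod_i[a_i,b_i)$, let $\theta_{f,i}$ be the probability measure that puts mass $1/3$ at $a_i$, mass $1/3$ at $b_i$, and spreads mass $1/3$ uniformly between them. Summing over the pieces received so far, define
\[
\mu_i=\eta\sum_f\theta_{f,i},\qquad \nu_{ij}=\eta\sum_f\theta_{f,i}\otimes\theta_{f,j}\quad(i<j).
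\]
These measures only grow, and each has total mass at most $r^2$. The marginals of $\nu_{ij}$ are $\mu_i$ and $\mu_j$, and the same is true of their increments over any period. Write $x^{i\to y}$ for the point $x$ with its $i$-th coordinate replaced by $y$.

\begin{lemma}[Variation]\label{lem:var}
\leavevmode
\begin{enumerate}
\item[(i)] If $y,y'$ lie in an interval $I$, then $|F(x^{i\to y})-F(x^{i\to y'})|\le\kappa\mu_i(I)$. The same holds for the increments of $F$ and $\mu_i$ over any period.
\item[(ii)] If $x,z\in I_1\times\dots\times I_d$, then
\[
\Big|F(x)-F(z)-\sum_{j}\big(F(z^{j\to x_j})-F(z)\big)\Big|\le\kappa^2\sum_{i<j}\nu_{ij}(I_i\times I_j).
\]
\end{enumerate}
\end{lemma}

A \emph{probe} is a pair $(i,a)$, which we think of as the hyperplane $x_i=a$.

\begin{lemma}[Probes]\label{lem:probe}
One can issue probes online, at most $dr^2\Lambda^3$ in all and in total time $O(N\Lambda+r^2\Lambda^3)$, with the following property. If $I$ is an open interval and no probe $(i,a)$ with $a\in I$ is issued in steps $s+1,\dots,t$, then $\mu_i(I)$ grows by at most $2/\Lambda$ during those steps.
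\end{lemma}

\subsection{Description of the Data Structure}

The structure is a hierarchy of AVL trees. Each tree has a fixed open box $I_1\times\dots\times I_d$, an \emph{axis} $j$, and a measure $\lambda$ on $I_j$ called its \emph{load}. Every node $v$ has an open interval $J_v$, which is $I_j$ at the root. The intervals of the two children of an internal node arise by removing one point from its interval. The box of $v$ is the box of the tree with $I_j$ replaced by $J_v$, and $z_v$ denotes its center. The load of $v$ is $\lambda(J_v)$. We ignore the null set of points that have a coordinate at the end of one of these intervals.

\begin{enumerate}
\item \textbf{Outer trees.} An outer tree of level $j\in\{1,\dots,d\}$ has axis $j$, a box of the form $I_1\times\dots\times I_{j-1}\times(0,1)^{d-j+1}$, and load
\[
\lambda(J)=\frac{\mu_j(J)}{r}+\sum_{i<j}\nu_{ij}(I_i\times J).
\]
There is one tree of level $1$; let $o$ be its root. For $j<d$, each leaf of level $j$ \emph{owns} one tree of level $j+1$, whose box is the box of that leaf. The leaves of level $d$ are the \emph{cells}.

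\item \textbf{Line trees.} Each cell owns $d$ line trees, whose box is the box of the cell. The $j$-th has axis $j$ and load $\lambda=\mu_j$. We regard an owner as the parent of the roots of its trees. It has the same center as these roots.

\item \textbf{Labels and weights.} Each edge from an internal node $v$ to a child $u$ in the same tree has a label $g_{vu}$. Each node has a weight
\begin{equation}\label{eq:W}
W_v=\begin{cases}
\text{the length of }J_v&\text{if $v$ is a leaf of a line tree},\\
\prod_uW_u&\text{if $v$ is a leaf of an outer tree},\\
\sum_ue^{g_{vu}}W_u&\text{if $v$ is an internal node},
\end{cases}
\end{equation}
where $u$ ranges over the children of $v$. To \emph{refresh} $v$ is to set $g_{vu}=F(z_u)-F(z_v)$ for both children, if $v$ is internal, and then to recompute $W_v$.
\end{enumerate}
Initially every tree is a single leaf with interval $(0,1)$ and weight $1$. Loads are not stored; they are computed on demand.

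\begin{lemma}\label{lem:load}
With $O(\log^dN)$ amortized time per piece, the current load of any node can be computed in time $O(\Lambda^d)$. If it is positive, one can find in time $O(\Lambda^{d+1})$ a \emph{median}: a point of the node's interval whose removal leaves two open intervals, each with at most half of the load.
\end{lemma}

\subsection{Query Handling and Structural Properties}

\paragraph{Handling $\Update(f)$.} Algorithm~\ref{alg} records the piece and touches the trees only when a probe is issued. A node is \emph{altered} if a split or a rotation changes its interval or its children. Ancestors are taken in the whole hierarchy.

\begin{algorithm}[h]
\caption{$\Update(f)$ for exponential weights}\label{alg}
\begin{algorithmic}[1]
\State Insert $f$ into the structures of Lemmas~\ref{lem:eval}, \ref{lem:probe} and~\ref{lem:load}
\For{each probe $(i,a)$ issued in this step}
  \State \Visit(the tree of level $1$, $i$, $a$)
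  \State Refresh, bottom-up, the nodes just marked, created or altered, and all their ancestors
  \State Clear the marks
\EndFor
\Statex
\Procedure{Visit}{$\Tree,i,a$}
  \If{$\Tree$ has axis $i$} mark the nodes of $\Tree$ whose intervals contain $a$
  \ElsIf{$\Tree$ is an outer tree} mark all nodes of $\Tree$
  \EndIf
  \For{each leaf $v$ of $\Tree$ that was just marked}
    \State \Test($v$)
    \If{$v$ was not split} call \Visit($\Tree',i,a$) for each tree $\Tree'$ that $v$ owns
    \EndIf
  \EndFor
\EndProcedure
\Statex
\Procedure{Test}{$v$}
  \If{the load of $v$ exceeds $1$}
    \State Discard everything below $v$
    \State Split $v$ at a median, rebalance its tree, and \Test{} the two new leaves
  \ElsIf{$v$ belongs to an outer tree and owns no trees yet}
    \State Create the trees of $v$, each as a single leaf, and \Test{} these leaves
  \EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

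\begin{lemma}[Invariants]\label{lem:inv}
Put $c_0=3d+1$.
\begin{enumerate}
\item[(i)] After each step, \eqref{eq:W} holds at every node, and every label satisfies $|g_{vu}-(F(z_u)-F(z_v))|\le2\kappa/\Lambda$.
\item[(ii)] After each step, every leaf has load at most $c_0$. For leaves that own trees, this also holds during a step.
\item[(iii)] Each tree undergoes at most $2dc_0r$ splits in its lifetime. In particular its height is at most $c_1\Lambda$, for a constant $c_1$ depending only on $d$.
\end{enumerate}
\end{lemma}

\paragraph{Handling $\Draw$.} Start at $o$. At an internal node $v$, move to the child $u$ with probability $e^{g_{vu}}W_u/W_v$. At a leaf of an outer tree, continue independently in each tree that it owns. At a leaf of the $j$-th line tree, draw $x_j$ uniformly from its interval. The resulting point $x$ determines the $2d$ root-to-leaf paths that were followed. Let $G(x)$ be the sum of the labels on these paths.

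\begin{lemma}[Envelope]\label{lem:env}
The point $x$ has density $e^{G(x)}/W_o$. Moreover, with $C=4dc_1\kappa+dc_0\kappa+dc_0\kappa^2$,
\[
|F(x)-F(z_o)-G(x)|\le C\qquad\text{for almost every }x\in X .
\]
\end{lemma}

We accept $x$ with probability $\exp(F(x)-F(z_o)-G(x)-C)$, and otherwise start again. We have not tried to optimize $C$.

\section{Efficient Online Learning and Its Limits}\label{sec:learn}

Smoothness plays no role in sampling, but some assumption is needed for sublinear regret. Suppose that each round has $k$ axis-parallel hyperplanes, and that the position of each has density at most $\sigma\ge1$ conditional on everything drawn before it. The adversary then assigns to each region a polynomial with values in $[0,1]$, without seeing the current action $x_t$. The learner observes all of $h_t$ after playing.

\begin{theorem}[Full-Information Regret and Running Time]\label{thm:learn}
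Fix $d$, $n$ and $k$, and let $T\ge2$. For a suitable $\eta$, drawing $x_t$ with density proportional to $e^{\eta H_{t-1}}$ gives
\[
\E\Big[\sup_{x\in X}H_T(x)-\sum_{t=1}^Th_t(x_t)\Big]=O\big(\sqrt{T\log(\sigma T)}\big).
\]
The amortized expected time per round is $(1+T^{(d-3)/4})\log^{O(1)}(\sigma T)$.
\end{theorem}

For $d\le3$ this running time is optimal up to logarithmic factors. For larger $d$, the total time $\tO(T^{(d+1)/4})$ corresponds to exhaustive search for cliques. This is so even for independent uniform hyperplanes, which are $1$-smooth and arrive in random order.

\begin{theorem}[Reduction from Clique Detection]\label{thm:clique}
Fix $d\ge2$. Consider instances in which every round has one independent uniform hyperplane per axis and a piecewise-constant reward in $[0,1]$. Suppose a sampler for $\zeta(z)=\exp(z/\sqrt T)$ handles $T$ such rounds, with one draw after each, in expected time $\tau(T)$. Suppose also that, given the rewards, each draw is within total variation distance $1/4$ of its target. Then $(d+1)$-cliques in $m$-vertex graphs can be detected, with one-sided error at most $1/3$, in expected time $O(T+\tau(T))$, where $T=4m^4\lceil\ln m\rceil^4$.
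\end{theorem}

For $d\ge4$ and $0<\varepsilon\le1/4$, a bound $\tau(T)=O(T^{(d+1)/4-\varepsilon})$ would therefore detect $(d+1)$-cliques in time $\tO(m^{d+1-4\varepsilon})$. This is not an unconditional lower bound. Fast matrix multiplication does beat exhaustive search for cliques \cite{NP}, and we leave open whether it can speed up sampling. The theorem also says nothing about learners that do not sample from exponential weights.

\newpage
\appendix
\begin{center}{\LARGE\bfseries Appendix}\end{center}

\noindent\textbf{Roadmap}
\begin{itemize}
\item Appendix~\ref{app:prim} states the two outside results that we use and proves Lemmas~\ref{lem:eval} and~\ref{lem:load}.
\item Appendix~\ref{app:poly} proves Theorem~\ref{thm:main}(a,b).
\item Appendices~\ref{app:var}, \ref{app:correct} and~\ref{app:time} prove Theorem~\ref{thm:main}(c). They treat the variation measures, correctness and running time, in that order.
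\item Appendices~\ref{app:regret} and~\ref{app:clique} prove Theorems~\ref{thm:learn} and~\ref{thm:clique}.
\end{itemize}

\section{Evaluating Rewards and Loads}\label{app:prim}

\paragraph{Markov's inequality for polynomials \cite{BE}.} If $q$ is a real polynomial of degree at most $n$, then
\begin{equation}\label{eq:markov}
\max_{[a,b]}|q'|\le\frac{2n^2}{b-a}\max_{[a,b]}|q| .
\end{equation}

\paragraph{Dynamic range trees \cite{WL}.} A set of at most $N$ points of $\R^d$ with real weights can be maintained in $O(\log^dN)$ amortized time per insertion, so that the total weight in any product of intervals can be found in time $O(\log^dN)$. Working coordinatewise, we may use vectors of fixed length as weights.

\begin{proof}[Proof of Lemma~\ref{lem:eval}]
Expanding $\prod_i(\one[a_i\le x_i]-\one[b_i\le x_i])$ writes a piece as a sum of $2^d$ terms $\pm P(x)\one[w\le x]$, one for each corner $w$ of its box. Store the coefficient vector of $\pm P$ at $w$. The range sum over $\{w:w\le x\}$ is a polynomial whose value at $x$ is $H(x)$.

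The integral of one term over $\prod_i[0,x_i]$ is $\pm\one[w\le x]\int_{\prod_i[w_i,x_i]}P$. This has the same form, with degree at most $n+1$ in each variable. A second range tree therefore gives the integrals of $H$ over boxes anchored at the origin. Inclusion--exclusion gives all other boxes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:load}]
We have
\[
3\theta_{f,i}((-\infty,y])=\one[a_i\le y]\Big(1+\frac{y-a_i}{b_i-a_i}\Big)+\one[b_i\le y]\Big(1-\frac{y-b_i}{b_i-a_i}\Big),
\]
and the same formula with strict inequalities gives the mass of $(-\infty,y)$. So the distribution functions of $\mu_i$ and $\nu_{ij}$, with open or closed ends, are sums of $O(N)$ terms of the kind used in the previous proof, in one or two variables. Two variables occur only if $d\ge2$. A load is a combination of $O(1)$ values of these functions.

Let $J=(\alpha,\beta)$ have positive load. The least $y$ with $\lambda((\alpha,y])\ge\lambda(J)/2$ lies in $J$ and is a median. Keep the endpoints of all pieces on each axis in a balanced search tree. The function $y\mapsto\lambda((\alpha,y])$ is nondecreasing, and it is affine strictly between consecutive endpoints. A binary search with $O(\Lambda)$ evaluations, followed by at most one linear equation, finds $y$.
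\end{proof}

\section{Polynomial Weights: Proof of Theorem~\ref{thm:main}(a,b)}\label{app:poly}

\begin{lemma}\label{lem:piece}
A nonzero piece $f$ can be integrated, and a point with density $f/\int f$ can be drawn, in expected time polynomial in $d$, $n$ and the number of its monomials.
\end{lemma}

\begin{proof}
Integrate monomial by monomial. To sample, draw the coordinates in order. Given the earlier coordinates, the density of the next one is proportional to a nonnegative polynomial $q$ of degree at most $n$ on an interval, which we compute by integrating out the later coordinates. By \eqref{eq:markov}, $q$ is at least half its maximum on a $1/(4n^2)$ fraction of the interval. Hence $q$ is at most $8n^2$ times its mean, and rejection from the uniform distribution takes $8n^2$ trials in expectation.
\end{proof}

The next lemma is a simple case of dynamic discrete sampling \cite{MVN}. We include a proof for our model of computation.

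\begin{lemma}\label{lem:append}
One can append items with positive weights to a list in $O(1)$ amortized time, and draw an item with probability proportional to its weight in $O(1)$ expected time.
\end{lemma}

\begin{proof}
Divide the items into epochs. Let $S_e$ be the total weight of the list just after the first item of epoch $e$ is appended. An item opens epoch $e+1$ if it brings the total above $2S_e$. Epoch $e$ has a table with one entry for each of its items and one entry carrying the weight of all earlier epochs. The weights in this table sum to a number in $[S_e,2S_e]$.

Let $b$ be the number of entries, rounded up to a power of two. An entry of weight $w$ gets $\lceil wb/S_e\rceil$ slots of an array, so there are at most $3b$ slots. We rebuild the array when $b$ doubles, at a total cost linear in the number of entries. To choose an entry, pick a uniform slot and accept with probability $(wb/S_e)/\lceil wb/S_e\rceil$. A trial succeeds with probability at least $1/3$, and the accepted entry is distributed in proportion to its weight.

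Start in the current epoch $e$, and pass to the previous table whenever the entry for earlier epochs is chosen. Epoch $e-j$ is reached with probability at most $2S_{e-j}/S_e\le2^{1-j}$, so the expected time is constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Append each nonzero piece $f$ with weight $\int f$. Choose a piece by Lemma~\ref{lem:append} and a point by Lemma~\ref{lem:piece}. The density of the point is $\sum_f\frac{\int f}{\int H}\cdot\frac{f}{\int f}=H/\int H$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
First consider a fixed group of $s\le N$ pieces. On each axis, sort their endpoints and build a balanced binary tree over the half-open intervals between consecutive endpoints. Call the interval of a node \emph{canonical}, and likewise a product of canonical intervals. Every side of a piece is a disjoint union of $O(\log N)$ canonical intervals, so its box is a disjoint union of $O(\log^dN)$ canonical boxes.

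For every canonical box that occurs, add up the polynomials of the pieces whose decompositions use it. The sum is nonnegative on that box, so it defines a piece $g$. These pieces have the same sum as the group. Store them in a search tree keyed by canonical box, and store the prefix sums of the numbers $\int g^q$. This takes time $O(s\log^{d+1}N)$. A point lies in $O(\log^dN)$ canonical boxes, and each can be looked up in time $O(\log N)$.

Now apply the logarithmic method. Keep the pieces in groups whose sizes are distinct powers of two, and whenever two groups have equal size, merge them and rebuild. There are $O(\log N)$ groups, and each piece takes part in $O(\log N)$ rebuilds. Let $\mathcal G$ consist of the pieces $g$ of all groups. The bounds on updates, overlap and listing follow. To choose $g$, first choose a group according to its total, and then do a binary search in its prefix sums.
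\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $a$ be the lowest exponent that occurs in $\zeta$. The ratio $\zeta(z)/(z^a+z^p)$ is continuous and positive on $(0,\infty)$, with finite nonzero limits at both ends. So there are constants $c_-,c_+>0$ with
\[
c_-(z^a+z^p)\le\zeta(z)\le c_+(z^a+z^p)\qquad(z\ge0),
\]
where $z^0=1$. Put $V_0=1$ and $V_q=\sum_{g\in\mathcal G}g^q$ for $q\ge1$. At each point, $H$ is a sum of at most $L$ nonnegative terms. Thus $V_q\le H^q\le L^{q-1}V_q$ for $q\ge1$, the upper bound being H\"older's inequality. With $V=V_a+V_p$, we get
\[
c_-V\le\zeta(H)\le c_+L^{p-1}V .
\]
The function $V$ is a sum of pieces of degree at most $np$ in each variable. By Lemmas~\ref{lem:overlap} and~\ref{lem:piece}, we can draw $x$ with density proportional to $V$, and evaluate $V(x)$ and $H(x)$, in expected time $O(\log^{d+2}N)$. Rejection from the envelope $c_+L^{p-1}V$ needs $O(L^{p-1})$ trials in expectation. The total is $O(\log^{(p-1)(d+1)+d+2}N)$, as claimed.
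\end{proof}

\begin{remark}
Parts (a) and (b) extend to hyperplanes from any fixed set of $m$ directions, the general model formulated in \cite{MBB}. The exponents then have $m$ in place of $d$, and the constants depend on $d$, $m$, $n$ and $\zeta$. Indeed, a region is the preimage in $X$ of a box under a fixed linear map to $\R^m$, so Lemma~\ref{lem:overlap} can be carried out in $\R^m$. Each preimage splits into $O(1)$ simplices. On a simplex, a nonnegative polynomial of bounded degree is at most a constant times its mean, by affine invariance and the equivalence of norms. This replaces Lemma~\ref{lem:piece}. We do not claim such an extension for part (c).
\end{remark}

\section{Variation Measures and Probes (Section~\ref{sec:exp})}\label{app:var}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Fix a piece $f$ and an axis $i$. Let $\phi=q\cdot\one_{[a_i,b_i)}$, where $q$ has degree at most $n$ and $|q|\le K$ on $[a_i,b_i)$. We claim that
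\begin{equation}\label{eq:one}
|\phi(y)-\phi(y')|\le\kappa K\,\theta_{f,i}(I)\qquad\text{for all }y,y'\in I .
\end{equation}
If both points lie in $[a_i,b_i)$, then \eqref{eq:markov} bounds the left side by $2n^2K|y-y'|/(b_i-a_i)\le6n^2K\theta_{f,i}(I)$. If exactly one does, then $I$ contains $a_i$ or $b_i$, so $\theta_{f,i}(I)\ge1/3$, while the left side is at most $K$. If neither does, the left side is zero.

The restriction of $f$ to a line in direction $i$ has this form with $K=1$. Summing \eqref{eq:one} over any set of pieces proves (i).

Next fix $j>i$ and $w,w'\in I_j$. As a function of $x_i$, the difference $f(x^{j\to w})-f(x^{j\to w'})$ again has the form of $\phi$. By \eqref{eq:one} on axis $j$, we may take $K=\kappa\theta_{f,j}(I_j)$. Apply \eqref{eq:one} on axis $i$ and sum over the pieces. It follows that $F(x^{j\to w})-F(x^{j\to w'})$ changes by at most $\kappa^2\nu_{ij}(I_i\times I_j)$ when $x_i$ moves within $I_i$.

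For (ii), let $\xi_j=(x_1,\dots,x_j,z_{j+1},\dots,z_d)$ and $D_j(\xi)=F(\xi^{j\to x_j})-F(\xi^{j\to z_j})$. Then $F(x)-F(z)=\sum_jD_j(\xi_{j-1})$ and $F(z^{j\to x_j})-F(z)=D_j(\xi_0)$. The quantity to be bounded is therefore
\[
\Big|\sum_j\sum_{i<j}\big(D_j(\xi_i)-D_j(\xi_{i-1})\big)\Big| .
\]
The points $\xi_i$ and $\xi_{i-1}$ differ only in coordinate $i$, so the previous paragraph bounds each term.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Put $\delta=\Lambda^{-2}$. A \emph{block} is a set of steps of the form $\{u2^\ell+1,\dots,(u+1)2^\ell\}$. At the last step of a block, do the following for each axis $i$. Let $\beta$ be the increment of $\mu_i$ over the block, a measure of mass $\eta2^\ell$. Issue the probes $(i,y_q)$, where
\[
y_q=\min\{y:\beta((-\infty,y])\ge q\delta\},\qquad q=1,\dots,\lfloor\eta2^\ell/\delta\rfloor .
\]
Since $\beta((-\infty,y_q))\le q\delta\le\beta((-\infty,y_q])$, an open interval containing no $y_q$ has $\beta$-mass at most $\delta$.

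The steps $s+1,\dots,t$ are a disjoint union of at most $2\Lambda$ blocks, and each of these issues its probes during those steps. If $I$ avoids them all, then $\mu_i(I)$ grows by at most $2\Lambda\delta=2/\Lambda$.

There are at most $\Lambda$ block lengths, and the blocks of one length issue at most $d\eta N/\delta\le dr^2\Lambda^2$ probes. We obtain the sorted endpoints of a block by merging those of its halves, and one sweep then finds all the $y_q$. This takes time linear in the length of the block plus the number of its probes.
\end{proof}

\section{Correctness of the Data Structure Operations (Section~\ref{sec:exp})}\label{app:correct}

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
Each call to \Test{} terminates, because a split halves the load and the hierarchy has $d+1$ layers of trees.

We first show that a probe $(i,a)$ marks every existing node of axis $i$ whose interval contains $a$, unless it discards that node. Let $v$ be such a node and suppose it is not discarded. Then none of the owners above $v$ is split. Consider these owners from the top down. One of level other than $i$ is marked as soon as its tree is visited. One of level $i$ occurs only if $v$ is in a line tree; its interval then contains $J_v$, and hence $a$, so it is marked too. Thus the tree of $v$ is visited and $v$ is marked.

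\emph{(i)} The refreshed set contains all new and altered nodes and is closed under taking ancestors. So \eqref{eq:W} is restored after each probe. Let $v$ be an internal node of axis $j$, last refreshed in step $s$. Since then, neither its interval nor those of its children have changed. By the previous paragraph, no probe on axis $j$ issued after step $s$ has fallen in $J_v$. By Lemma~\ref{lem:probe}, $\mu_j(J_v)$ has grown by at most $2/\Lambda$. For a child $u$, the centers $z_u$ and $z_v$ differ only in coordinate $j$, where both lie in $J_v$. Now apply Lemma~\ref{lem:var}(i) to the increment of $F$ since step $s$.

\emph{(ii)} A leaf $v$ of axis $j$ is tested when it is created and whenever it is marked. It survives a test only if its load is at most $1$. As in (i), at the end of any step, $\mu_j(J_v)$ has grown by at most $2/\Lambda\le2$ since the last test. During the next step it grows by at most a further $\eta\le1$. The load is a sum of at most $d$ terms, each of which grows by no more than $\mu_j(J_v)$ does. So a leaf that has survived a test always has load at most $1+3d$. This covers every leaf at the end of a step, and every leaf that owns trees.

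\emph{(iii)} Consider a tree with box $I_1\times\dots\times I_d$. If it has an owner of level $i$ above it, the interval of that owner is $I_i$, and (ii) gives $\mu_i(I_i)\le c_0r$. Hence a line tree has total load at most $c_0r$. An outer tree of level $j$ has total load at most
\[
\frac{r^2}{r}+\sum_{i<j}\mu_i(I_i)\le dc_0r .
\]
These bounds hold for as long as the tree exists.

Define $\Phi=\sum_v\max\{0,2\lambda(J_v)-1\}$, summed over the leaves of the tree. Splitting a leaf of load $w>1$ replaces the term $2w-1$ by two terms that are each at most $w-1$. So each split lowers $\Phi$ by at least $1$. When the tree is created, $\Phi$ is at most twice its total load. Since the leaves are disjoint, a new piece raises $\Phi$ by at most twice the increase in the total load. As $\Phi\ge0$, there are at most $2dc_0r$ splits. The height bound follows from AVL balance and $r\le\sqrt N$.
\end{proof}

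\begin{proof}[Proof of Lemma~\ref{lem:env}]
In one tree, the transition probabilities along a path from the root $v$ to a leaf $u$ multiply to $e^\gamma W_u/W_v$, where $\gamma$ is the sum of the labels on the path. Multiply these expressions over the $2d$ trees used by $x$. By \eqref{eq:W}, the weight of each owner cancels the weights of the roots it owns. The weight of each line-tree leaf cancels the uniform density on its interval. What remains is $e^{G(x)}/W_o$.

Let $I_1\times\dots\times I_d$ be the box of the cell containing $x$, and let $z$ be its center. In the $j$-th line tree of this cell, let $J_j$ be the leaf interval containing $x_j$, and let $y_j$ be its midpoint. If every label were equal to the current difference of $F$, then $G(x)$ would telescope to
\[
G^*(x)=F(z)-F(z_o)+\sum_j\big(F(z^{j\to y_j})-F(z)\big).
\]
We pass from $G(x)$ to $F(x)-F(z_o)$ in three moves.
\begin{enumerate}
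\item The sum $G(x)$ has at most $2dc_1\Lambda$ labels. By Lemma~\ref{lem:inv}(i), $|G(x)-G^*(x)|\le4dc_1\kappa$.
\item We have $\mu_j(J_j)\le c_0$ by Lemma~\ref{lem:inv}(ii). By Lemma~\ref{lem:var}(i), replacing every $y_j$ by $x_j$ changes $G^*(x)$ by at most $dc_0\kappa$.
\item For each $j$, the sum $\sum_{i<j}\nu_{ij}(I_i\times I_j)$ is at most the load of the level-$j$ leaf containing $x$, and so at most $c_0$. By Lemma~\ref{lem:var}(ii), the expression obtained in the second move is within $dc_0\kappa^2$ of $F(x)-F(z_o)$.
\end{enumerate}
The three errors add up to $C$.
\end{proof}

\section{Time Complexity: Proof of Theorem~\ref{thm:main}(c)}\label{app:time}

\paragraph{Cost of $\Draw$.} By Lemma~\ref{lem:env}, the function $U=\exp(G+F(z_o)+C)$ satisfies $e^F\le U\le e^{2C}e^F$, and the descent samples in proportion to $U$. So $\Draw$ is exact and uses at most $e^{2C}=O(1)$ trials in expectation. A trial follows $O(\Lambda)$ edges and evaluates $F$ twice, which takes time $O(\log^dN)$.

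\paragraph{Cost of splits.} By Lemma~\ref{lem:inv}(iii), a tree has $O(r)$ leaves over its whole lifetime, counting those that are later split. Each leaf creates its trees at most once. By induction on $j$, the number of level-$j$ trees ever created is $O(r^{j-1})$, and the number of line trees ever created is $O(r^d)$. Thus there are $O(r^{d+1})$ splits and node creations in all.

Each of these needs $O(1)$ loads and at most one median. The nodes it alters, together with their ancestors, number $O(\Lambda)$, and a refresh takes time $O(\Lambda^d)$. Discarding a node is charged to its creation. The total is $O(r^{d+1}\Lambda^{d+1})$.

\paragraph{Cost of probes.} Consider a probe $(i,a)$. In a tree of axis $i$, it marks $O(\Lambda)$ nodes, of which at most one is a leaf. In any other outer tree it marks $O(r)$ nodes, and in any other line tree it marks none. This gives the following counts.
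\[
\begin{array}{l|c|c}
 & \text{trees visited} & \text{nodes marked}\\ \hline
\text{level } j<i & O(r^{j-1}) & O(r^{j})\\
\text{level } i & O(r^{i-1}) & O(r^{i-1}\Lambda)\\
\text{level } j>i & O(r^{j-2}) & O(r^{j-1})\\
\text{line trees} & O(r^{d-1}) & O(r^{d-1}\Lambda)
\end{array}
\]
Every entry is $O(r^{d-1}\Lambda)$. After the visit, the parent of a marked node is marked, new or altered. So the ancestors of marked nodes require no refreshes beyond those already counted. Testing and refreshing a marked node costs $O(\Lambda^d)$, apart from splits. Over the $O(r^2\Lambda^3)$ probes, the total is $O(r^{d+1}\Lambda^{d+4})$.

\paragraph{Total.} The structures of Lemmas~\ref{lem:eval}, \ref{lem:probe} and~\ref{lem:load} add $O(N\log^dN+r^2\Lambda^3)$. Since $r^2\le1+\eta N$, the theorem follows. \qed

\section{Regret Analysis: Proof of Theorem~\ref{thm:learn}}\label{app:regret}

Set
\[
\varepsilon=\frac1{2\sigma kT^2(kT+2)},\qquad K=d\ln\frac{2dn^2T}{\varepsilon}=O(\log(\sigma T)),\qquad \eta=\min\{1,\sqrt{K/T}\}.
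\]
If $K>T$, the regret is at most $T\le\sqrt{KT}$. For the regret bound we may therefore assume $\eta=\sqrt{K/T}$.

Let $Z_t=\int_Xe^{\eta H_t}$, and let $Y_t$ be the mean of $h_t$ under the density $e^{\eta H_{t-1}}/Z_{t-1}$. The adversary does not see $x_t$ when choosing $h_t$, so $\E h_t(x_t)=\E Y_t$. Hoeffding's lemma gives $\ln(Z_t/Z_{t-1})\le\eta Y_t+\eta^2/8$. Since $Z_0=1$,
\begin{equation}\label{eq:upper}
\ln Z_T\le\eta\sum_tY_t+\eta^2T/8 .
\end{equation}

A new hyperplane falls within $\varepsilon$ of an earlier parallel one, or of a parallel facet of $X$, with probability at most $2\sigma\varepsilon(kT+2)$. So with probability at least $1-1/T$, every region of the final arrangement has all its sides of length at least $\varepsilon$. Assume that this event occurs.

On each region, $H_T$ is a polynomial with values in $[0,T]$. Choose a region, and a point $x^*$ of its closure, at which that polynomial equals $\sup H_T$. Shrink the region toward $x^*$ by the factor $1/(2dn^2T)$. The resulting box has volume at least $e^{-K}$. By \eqref{eq:markov}, applied to each coordinate, $H_T\ge\sup H_T-1$ in its interior. Hence $\ln Z_T\ge\eta(\sup H_T-1)-K$. With \eqref{eq:upper}, this gives
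\[
\sup H_T-\sum_tY_t\le1+K/\eta+\eta T/8=O(\sqrt{KT}).
\]
The complementary event adds at most $1$ to the expectation.

For the running time, apply Theorem~\ref{thm:main}(c) with $N=(k+1)^dT$. Then $\eta N=O(\sqrt{KT})$, so the total expected time is $(T+T^{(d+1)/4})\log^{O(1)}(\sigma T)$. \qed

\section{Reduction from Clique Detection: Proof of Theorem~\ref{thm:clique}}\label{app:clique}

We may assume that $m$ is larger than a constant depending on $d$.

\paragraph{A continuous clique score.} Let the graph have vertices $1,\dots,m$, and add an isolated vertex $0$. Let $A$ be the adjacency matrix, with zero diagonal. Let $\bar A:[0,1]^2\to[0,1]$ be bilinear on each square of the grid of mesh $1/m$, with $\bar A(p/m,q/m)=A(p,q)$. Put $D=\binom{d+1}2$, and for $u\in\{1,\dots,m\}$ define
\[
S_u(x)=\sum_{i<j}\bar A(x_i,x_j)+\sum_i\bar A(u/m,x_i).
\]
At a grid point $x=(p_1,\dots,p_d)/m$, this equals $D$ if $u,p_1,\dots,p_d$ form a $(d+1)$-clique, and is at most $D-1$ otherwise. The function $S_u$ is multilinear on each grid cube, and its partial derivatives are at most $dm$ in absolute value. This has two consequences.
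\begin{itemize}
\item If $u$ is in no $(d+1)$-clique, then $S_u\le D-1$ everywhere.
\item If $u$ is in one, then $S_u\ge D-1/2$ on a subcube of $[0,1]^d$ of side $1/(2d^2m)$.
\end{itemize}

\paragraph{The instance.} For $a,b\in(0,1]$, let $p=\lceil ma\rceil$ and $q=\lceil mb\rceil$, and set
\[
w(a,b)=A(p,q)-A(p-1,q)-A(p,q-1)+A(p-1,q-1)\in[-2,2].
\]
Since $\bar A$ vanishes on both coordinate axes,
\begin{equation}\label{eq:w}
\int_0^y\!\!\int_0^{y'}w(a,b)\,db\,da=\frac{\bar A(y,y')}{m^2},\qquad
\int_0^yw\big(\tfrac um,b\big)\,db=\frac{\bar A(\frac um,y)-\bar A(\frac{u-1}m,y)}{m}.
\end{equation}
Let $\ell=\lceil\ln m\rceil$ and $R=2m^2\ell^4$. Every round draws independent uniform thresholds $a_1,\dots,a_d$. Phase $0$ has $m^2R$ rounds, with rewards
\[
h(x)=\frac12+\frac1{4D}\sum_{i<j}w(a_i,a_j)\,\one[x_i\ge a_i,\ x_j\ge a_j].
\]
Then, for $u=1,\dots,m$, phase $u$ has $mR$ rounds, with rewards
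\[
h(x)=\frac12+\frac1{4D}\sum_iw\big(\tfrac um,a_i\big)\,\one[x_i\ge a_i].
\]
All these rewards lie in $[0,1]$ and are constant on the regions of their round. There are $T=2m^2R=4m^4\ell^4$ rounds, so $\eta=T^{-1/2}$ satisfies $\eta R=\ell^2$.

After each phase $u\ge1$, take the point $x$ drawn by the sampler, and report a clique if $S_u(x)>D-1$. Such a report is always correct. The work outside the sampler is $O(T)$.

\paragraph{Probability of success.} Fix a vertex $u$ that lies in a $(d+1)$-clique. Let $H$ be the cumulative reward at the end of phase $u$. By \eqref{eq:w},
\[
\E H(x)=c+\frac R{4D}S_u(x),
\]
where $c$ does not depend on $x$.

By Hoeffding's inequality and a union bound, $|H-\E H|\le\sqrt{2dT\ln T}$ at all $T^{3d}$ points of the grid of mesh $T^{-3}$ in $X$, except with probability $2T^{-d}$. Except with probability $O(1/T)$, no two thresholds on the same axis are within $T^{-3}$ of each other. In that case, rounding a point down to this grid changes at most $d$ of the rewards. It therefore changes $H$ by at most $d$, and it changes $\E H$ by $O(1)$. So with probability $1-o(1)$, uniformly in $x$,
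\[
\eta H(x)=\eta c+\frac{\ell^2}{4D}S_u(x)+O(\sqrt\ell).
\]
On this event, compare the set $\{S_u\le D-1\}$ with the subcube on which $S_u\ge D-1/2$. The target distribution gives the former probability at most
\[
(2d^2m)^d\exp\Big(-\frac{\ell^2}{8D}+O(\sqrt\ell)\Big)=o(1).
\]
The draw is within total variation distance $1/4$ of the target. Hence a clique is reported with probability at least $3/4-o(1)\ge2/3$. \qed

\end{document}
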